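\documentclass[11pt,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Inf}{Inf}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\cube}{\{0,1\}^n}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cR}{\mathcal R}
\newcommand{\cP}{\mathcal P}
\newcommand{\cB}{\mathcal B}
\newcommand{\D}{\mathrm D}
\newcommand{\R}{\mathbb R}
\newcommand{\La}{\Lambda}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{On the rank needed to beat the whole-cube bound}
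\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Samorodnitsky derived the OpenAI whole-cube bound $\kappa_H(\delta)$ on the rate of binary codes from a function on the cube whose values are positive semidefinite matrices of rank at most one. His argument accepts matrices of any rank, and exponential rank is known to give better bounds. We find the order of the gain. For every fixed relative distance $0<\delta<\frac12$ and all sufficiently small $\gamma>0$, the best rate bound that the argument gives with matrices of rank at most $2^{\gamma n}$ is $\kappa_H(\delta)-\Theta_\delta\big(\sqrt{\gamma/\log(1/\gamma)}\big)$. In particular, rank $2^{o(n)}$ gains nothing in the exponent. The new part is the lower bound, which comes from an inequality of logarithmic Sobolev type for matrix-valued functions. The matching examples are obtained from constructions of Gay, Jeronimo and Liu and of Salmon.
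\end{abstract}

\section{Introduction}

This note asks how much can be gained by changing the matrix-valued function in Samorodnitsky's proof \cite{Sam} of the whole-cube bound of \cite{OpenAI}. We show that the exponent of the bound improves only when the values of the function have exponentially large rank, and we determine, up to a constant factor, what a small exponential rank buys.

Let $R(\delta)$ be the asymptotic maximal rate of binary codes of relative distance $\delta$, and let $H$ be the binary entropy function. The whole-cube bound, found independently in \cite{AG}, states that $R(\delta)\le\kappa_H(\delta)$, where
\[
\kappa_H(\delta)=\inf\big\{H(\alpha)-H(\beta):\ 0\le\beta<\alpha\le\tfrac12,\ \Gamma_H(\alpha,\beta)>1-2\delta\big\},
\]
\[
\Gamma_H(\alpha,\beta)=\frac{2(\alpha-\beta)(1-\alpha-\beta)}{\sqrt{\alpha(1-\alpha)}}.
\]

A \emph{positive function} is a function $F$ from $\cube$ to the real positive semidefinite $m\times m$ matrices, for any $m$. Its \emph{rank} is $\max_S\rank F(S)$. We write $(AF)(S)=\sum_{T\sim S}F(T)$, the sum being over the neighbors of $S$, and $\ip{F,G}=\sum_S\tr F(S)G(S)$. A nonzero positive function is an \emph{$(n,d)$-certificate} if $AF\succeq(n-2d+1)F$ at every point. The proof in \cite{Sam} shows that every code $C$ of length $n$ and distance $d$ then satisfies
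\begin{equation}\label{eq:cert}
|C|\le 2d\cdot\val(F),\qquad\text{where}\quad \val(F)=\frac{\tr\big(\sum_SF(S)\big)^2}{\ip{F,F}} .
\end{equation}
(We recall the argument in Section~\ref{sec:rest}. For permutation-invariant functions see also \cite[Theorem 2.11]{Sal1}.) If $\sum_SF(S)=I_m$, then the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:count}
\val(F)\le\frac1m\sum_S\rank F(S).
\end{equation}

Let $B\subseteq\cube$ be connected, let $\lambda_1$ be its top adjacency eigenvalue, and let $\lambda_k>0$ be an eigenvalue of multiplicity $m_k$. Lemma 2.1 of \cite{Sam} constructs a positive function of rank one, supported on $B$, with $\sum_SF(S)=I_{m_k}$ and $AF\succeq(\lambda_k^2/\lambda_1)F$. When $\lambda_k^2/\lambda_1\ge n-2d+1$ this gives $|C|\le 2d|B|/m_k$, and Hamming balls give $\kappa_H$. To measure the effect of the rank, define
\[
\kappa(\delta,\gamma)=\limsup_{n\to\infty}\frac1n\log_2\inf\big\{\val(F):\ F\text{ is an $(n,\lfloor\delta n\rfloor)$-certificate of rank at most }2^{\gamma n}\big\}.
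\]

\begin{theorem}\label{thm:main}
For every $0<\delta<\frac12$ there are $c_1,c_2,\gamma_0>0$ such that for $0<\gamma\le\gamma_0$,
\[
c_1\sqrt{\frac{\gamma}{\log(1/\gamma)}}\ \le\ \kappa_H(\delta)-\kappa(\delta,\gamma)\ \le\ c_2\sqrt{\frac{\gamma}{\log(1/\gamma)}} .
\]
Moreover, for every $n\ge1$, every nonzero positive function $F$ on $\cube$ of rank at most $2^{\gamma n}$ with $\ip{F,AF}\ge(1-2\delta)n\ip{F,F}$ satisfies
\[
\frac1n\log_2\val(F)\ \ge\ \kappa_H(\delta)-c_2\sqrt{\frac{\gamma}{\log(1/\gamma)}} .
\]
\end{theorem}

No symmetry of $F$ is assumed, and the size $m$ of the matrices is unrestricted. The theorem also covers the variant of the argument in which one step on the cube is replaced by $o(n)$ steps.

\begin{corollary}\label{cor:small}
Fix $0<\delta<\frac12$ and put $\mu=n-2\lfloor\delta n\rfloor+1$.
\begin{enumerate}
\item Let $F_n$ be nonzero positive functions on $\cube$ of rank $2^{o(n)}$, with $A^jF_n\succeq\mu^jF_n$ for some $1\le j=o(n)$. Then $\val(F_n)\ge2^{(\kappa_H(\delta)-o(1))n}$.
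\item If $B\subseteq\cube$ is connected and $\lambda_k^2/\lambda_1\ge(1-2\delta)n$, then $|B|/m_k\ge2^{\kappa_H(\delta)n}$.
\end{enumerate}
\end{corollary}

The lower bound on $\val(F)$ follows from an entropy inequality. Write $\Ent K=-\tr K\ln K$. For a positive function $\rho$ let $|\rho|=\sum_S\tr\rho(S)$, and let
\[
\cE(\rho)=\ip{\rho^{1/2},A\rho^{1/2}},\qquad
\cH(\rho)=\sum_S\Ent\rho(S)-\Ent\sum_S\rho(S),
\]
\[
\cR(\rho)=\sum_S\tr\rho(S)\cdot\Ent\frac{\rho(S)}{\tr\rho(S)} .
\]
These are homogeneous of degree one. For $|\rho|=1$, the quantity $\cH$ is the conditional entropy of the point $S$ given the state $\rho(S)$. The quantity $\cR$ is the average entropy of the values of $\rho$, and is at most the logarithm of the rank. For $s>0$ put
\[
\omega(s)=\sup_{0\le\beta<\alpha\le1/2}\big\{s\,\Gamma_H(\alpha,\beta)-\ln2\cdot(H(\alpha)-H(\beta))\big\}.
\]

\begin{theorem}\label{thm:ent}
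For every $s>0$ there are $c_3,\La_0$ such that for every $\La\ge\La_0$, every $n$ and every positive function $\rho$ on $\cube$,
\[
s\,\cE(\rho)\ \le\ \cH(\rho)+\La\,\cR(\rho)+n\Big(\omega(s)+\frac{c_3}{\La\ln\La}\Big)|\rho| .
\]
\end{theorem}

\noindent{\bf Discussion: rank versus rate.}

\noindent For the top eigenvalue, the question of the best set $B$ was raised in \cite{FT}. It was settled in \cite{LSob}, by a logarithmic Sobolev inequality, in favor of Hamming balls. Samorodnitsky \cite{Sam} asked whether another set could do better for the other eigenvalues. The second part of Corollary~\ref{cor:small} says that it cannot improve the exponent. This is the simplest case of Theorem~\ref{thm:main}, and the main difficulty appears at rank two.

Bounds below $\kappa_H$ are known. Gay, Jeronimo and Liu \cite{GJL} obtained them, for every $\delta$, from pairs of $2\times2$ matrices. Salmon \cite[Theorem 2.20]{Sal1} showed how to turn a pair of matrices of any size into what we call certificates; these have exponential rank. He also showed \cite{Sal2} that such pairs approach the exact rate of Delsarte's linear program. The first inequality of Theorem~\ref{thm:main} is obtained by counting ranks in these constructions, and we make no claim to a new upper bound on $R(\delta)$.

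Our contribution is the second inequality. It does not follow from lower bounds on Delsarte's program, since the rate of that program is strictly below $\kappa_H$. Earlier logarithmic Sobolev inequalities for matrix-valued functions on the cube, such as that of \cite{CH}, have a defect depending on the matrix size $m$, which is exponential already for Hamming balls. We do not determine the leading constant in Theorem~\ref{thm:main}, or the function $\kappa(\delta,\gamma)$ for larger $\gamma$.

\section{Proofs}

\subsection{Proof of Corollary~\ref{cor:small}}

For the first part let $F'=\sum_{i<j}\mu^{-i}A^iF_n$. Then $AF'-\mu F'=\mu^{1-j}A^jF_n-\mu F_n\succeq0$. Each value of $F'$ is a combination of the values of $F_n$ on a ball of radius $j-1$, so $F'$ has rank $2^{o(n)}$. Since $F'\succeq F_n$ and $\sum_SF'(S)=\sum_{i<j}(n/\mu)^i\sum_SF_n(S)$, we have $\val(F')\le2^{o(n)}\val(F_n)$. Now apply Theorem~\ref{thm:main} to $F'$ with an arbitrarily small fixed $\gamma$.

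For the second part, apply the theorem to the rank one function of \cite{Sam}, let $\gamma\to0$, and use \eqref{eq:count}. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:main}

We start with the two-point space. Write $\D(P\|K)=\tr P(\ln P-\ln K)$. A pair $(K_0,K_1)$ of positive semidefinite matrices is viewed as a positive function on $\{0,1\}$. If $\Sigma$ is the Gram matrix of two vectors $u,v$, then
\[
\cH(uu^t,vv^t)=h(\Sigma),\qquad\text{where}\quad h(\Sigma)=\D(\Sigma\|\diag\Sigma).
\]
For $(k,f)\in[0,1]^2$ let $\Sigma(k,f)$ have diagonal $(k,1-k)$ and off-diagonal entry $f\sqrt{k(1-k)}$, and let $\Gamma(k,f)=2\sqrt{k(1-k)}f^2$. Let $\alpha=\min(k,1-k)$, and let $\beta$ be the smaller eigenvalue of $\Sigma(k,f)$. Then $\beta(1-\beta)=\alpha(1-\alpha)(1-f^2)$. Hence $\Gamma(k,f)=\Gamma_H(\alpha,\beta)$ and $h(\Sigma(k,f))=\ln2\cdot(H(\alpha)-H(\beta))$. For $0\le\Gamma\le1$ put
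\[
\varphi(\Gamma)=\min\{h(\Sigma(k,f)):\ \Gamma(k,f)=\Gamma\}.
\]

\begin{lemma}\label{lem:convex}
\begin{enumerate}
\item The function $\varphi$ is convex and strictly increasing. Consequently $\varphi(1-2\delta)=\ln2\cdot\kappa_H(\delta)$ for $0<\delta<\frac12$.
\item For $s>0$, the maximum of $s\Gamma(k,f)-h(\Sigma(k,f))$ on $[0,1]^2$ is $\omega(s)$, and it is not attained on the boundary of the square.
\end{enumerate}
\end{lemma}

The next lemma is Salmon's construction \cite[Theorem 2.20]{Sal1}, with the rank recorded.

\begin{lemma}\label{lem:constr}
Let $K=(K_0,K_1)$ be a pair of nonzero positive semidefinite matrices with $|K|=1$. There are nonzero positive functions $F_n$ on $\cube$, of rank at most $e^{(\cR(K)+o(1))n}$, such that $AF_n\succeq(\cE(K)-o(1))nF_n$ and $\val(F_n)\le e^{(\cH(K)+o(1))n}$.
\end{lemma}

All lemmas of this section are proved in Section~\ref{sec:rest}. Let $\Gamma_0=1-2\delta$, and let $s>0$ be the slope of a supporting line of $\varphi$ at $\Gamma_0$. Then $s\Gamma_0-\omega(s)=\varphi(\Gamma_0)$.

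\medskip\noindent\emph{The lower bound on the value.} Let $F$ be as in the last claim of the theorem, and let $\rho=F^2/\ip{F,F}$. Then $|\rho|=1$, $\cE(\rho)\ge\Gamma_0n$ and $\cR(\rho)\le\gamma n\ln2$.

For matrices $P,K\succeq0$ with $\tr P=1$, expanding in the two eigenbases and using Jensen's inequality gives $-\D(P\|K)\le2\ln\tr P^{1/2}K^{1/2}$. Apply this to $P=\bigoplus_S\rho(S)$ and $K=\bigoplus_S\bar\rho$, where $\bar\rho=\sum_S\rho(S)$. By Cauchy--Schwarz,
\[
\cH(\rho)\le2\ln\tr\Big(\bar\rho^{1/2}\sum_S\rho(S)^{1/2}\Big)\le\ln\tr\Big(\sum_S\rho(S)^{1/2}\Big)^2=\ln\val(F).
\]
Theorem~\ref{thm:ent} therefore gives
\[
\frac1n\ln\val(F)\ge\varphi(\Gamma_0)-\La\gamma\ln2-\frac{c_3}{\La\ln\La}.
\]
Taking $\La=(\gamma\ln(1/\gamma))^{-1/2}$ proves the last claim of the theorem. Every $(n,\lfloor\delta n\rfloor)$-certificate satisfies its hypothesis on $\ip{F,AF}$, so the second inequality follows too.

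\medskip\noindent\emph{The examples.} We use the one-sided perturbation of \cite{GJL}. Let $(k,f)$ attain $\varphi(\Gamma_0)$. It then attains $\omega(s)$, so $0<k<1$ and $0<f<1$. Choose $\epsilon<\frac12$ with $H(\epsilon)=\gamma$, so that $\epsilon$ has order $\gamma/\log(1/\gamma)$. Put
\[
f'=f-\tfrac14(1-f^2)\sqrt\epsilon,\quad v=\big(f',\sqrt{1-f'^2}\big)^t,\quad K_0=k\diag(1-\epsilon,\epsilon),\quad K_1=(1-k)vv^t .
\]
For small $\epsilon$,
\begin{align*}
\cE(K)&=2\sqrt{k(1-k)}\big(\sqrt{1-\epsilon}\,f'^2+\sqrt\epsilon\,(1-f'^2)\big)\\
&=\Gamma_0+\sqrt{k(1-k)}\,(1-f^2)(2-f)\sqrt\epsilon+O(\epsilon)\ >\ \Gamma_0 .
\end{align*}
Also $\cR(K)=kH(\epsilon)\ln2<\gamma\ln2$. The matrix $K_0+K_1$ is within $O(\epsilon)$ of a matrix with the spectrum of $\Sigma(k,f')$, and this spectrum stays away from $0$. Since $h(\Sigma(k,f))$ has positive derivative in $f$,
\[
\cH(K)=h(\Sigma(k,f'))+\cR(K)+O(\epsilon)\le\varphi(\Gamma_0)-c\sqrt\epsilon
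\]
for some $c=c(\delta)>0$ and all small $\epsilon$. For large $n$, the functions of Lemma~\ref{lem:constr} are $(n,\lfloor\delta n\rfloor)$-certificates of rank at most $2^{\gamma n}$. This proves the first inequality. \qed

\subsection{Proof of Theorem~\ref{thm:ent}}

Fix $s$, and write $\omega=\omega(s)$ and $\ell=\ln\La$. Throughout, $\La$ is sufficiently large, and the constants in $\lesssim$ and $O(\cdot)$ depend only on $s$. A scalar added to a matrix stands for a multiple of the identity. The exponents of $\La$ below are chosen for convenience. We need four ingredients.

\medskip\noindent\emph{Tangent planes.} Let $\Omega=\{\Sigma(k,f):0<k,f<1\}$. For $\pi\in\Omega$ write
\[
\ln\pi-\ln\diag\pi=\begin{pmatrix}-a_0&\theta\\ \theta&-a_1\end{pmatrix},\qquad
h_\pi\begin{pmatrix}k_0&z\\ z&k_1\end{pmatrix}=2\theta z-a_0k_0-a_1k_1 .
\]
Here $\theta>0$, and $a_0,a_1>0$ by strict concavity of the logarithm. For $\Sigma\succeq0$, monotonicity of relative entropy gives
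\[
h(\Sigma)-h_\pi(\Sigma)=\D(\Sigma\|\pi)-\D(\diag\Sigma\|\diag\pi)\ge0,
\]
with equality at $\Sigma=\pi$.

\begin{lemma}\label{lem:tangent}
There are compact sets $\cP,\cP'\subset\Omega$ and a number $g_0>0$, depending only on $s$, such that $\cP$ is invariant under exchanging the indices $0,1$, and the following holds.
\begin{enumerate}
\item For all $k_0,k_1\ge0$ and $f\in[0,1]$, some $\pi\in\cP$ satisfies
\[
2s\sqrt{k_0k_1}\,f^2\le\omega(k_0+k_1)+2\theta\sqrt{k_0k_1}\,f-a_0k_0-a_1k_1 .
\]
\item If $\pi\in\cP$, $\Sigma\succeq0$, $\tr\Sigma=1$ and $h(\Sigma)-h_\pi(\Sigma)\le g_0$, then $\Sigma\in\cP'$.
\end{enumerate}
\end{lemma}

\noindent\emph{Measurements.} Let $\sigma$ be a \emph{state}, that is, a positive semidefinite matrix of trace one, with eigenvalues $p_a$. For a symmetric matrix $M$, let $\tilde M_{ab}$ be the entries of $M-\tr\sigma M$ in an eigenbasis of $\sigma$. Put $\mathfrak m(x,y)=xy\frac{\ln x-\ln y}{x-y}$, extended by continuity, and define three nonnegative quadratic forms in $M$:
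\[
\Var_\sigma M=\sum_{a,b}\tilde M_{ab}^2\,\frac{p_a+p_b}2,\quad
\Cov_\sigma M=\sum_{a,b}\tilde M_{ab}^2\sqrt{p_ap_b},\quad
\Inf_\sigma M=\sum_{a,b}\tilde M_{ab}^2\,\mathfrak m(p_a,p_b).
\]
Then $\Cov_\sigma M\le\Var_\sigma M\le\tr\sigma M^2$, and
\begin{equation}\label{eq:cov}
\tr\big(\sigma^{1/2}M\sigma^{1/2}M\big)=(\tr\sigma M)^2+\Cov_\sigma M .
\end{equation}
If $x=ye^{2r}$, then $\sqrt{xy}=\frac{\sinh r}{r}\,\mathfrak m(x,y)=\frac1{\cosh r}\cdot\frac{x+y}2$. Use the first expression for $|r|\le\ln T$ and the second otherwise. This gives, for every $T>1$,
\begin{equation}\label{eq:interp}
\Cov_\sigma M\le\frac{T}{\ln T}\Inf_\sigma M+\frac2T\Var_\sigma M .
\end{equation}
This inequality is the source of the logarithm in our results.

\begin{lemma}\label{lem:meas}
Let $\rho(w)=k_w\sigma_w$ be a positive function, where the $\sigma_w$ are states. Let $M$ be symmetric with $\|M\|\le\frac12$, and let $\rho^\pm(w)=\big(\frac{1\pm M}2\big)^{1/2}\rho(w)\big(\frac{1\pm M}2\big)^{1/2}$. Then $|\rho^+|+|\rho^-|=|\rho|$, and
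\begin{align*}
\cE(\rho^+)+\cE(\rho^-)&\ge\cE(\rho),\\
\cR(\rho^+)+\cR(\rho^-)&\le\cR(\rho)-\tfrac16\textstyle\sum_wk_w\Inf_{\sigma_w}M,\\
\cH(\rho^+)+\cH(\rho^-)&\le\cH(\rho)+\textstyle\sum_wk_w\cost(\sigma_w).
\end{align*}
Here one may take $\cost(\sigma)=\Var_\sigma M$. If $M=NQ+QN^t$, with $Q$ symmetric, $\|Q\|\le2$ and $\|N\|\le\frac12$, one may instead take $\cost(\sigma)=3\ell\tr\sigma Q^2+4\La^{-2}$.
\end{lemma}

\noindent\emph{An integral formula.} The following is a special case of a formula of Frenkel \cite{Fre}.

\begin{lemma}\label{lem:frenkel}
For $K_0,K_1\succeq0$ let $e_t(K_0,K_1)$ be the minimum of $\tr K_0Q+t\tr K_1(1-Q)$ over orthogonal projections $Q$. Then
\[
\cH(K_0,K_1)=\int_0^\infty e_t(K_0,K_1)\frac{dt}{t(1+t)} .
\]
\end{lemma}

\noindent\emph{Approximate eigenvectors.} Let $(Q_t)_{t>0}$ be a measurable family of orthogonal projections in $\R^m$, with $Q_t=0$ for $t<\La^{-2}$ and $Q_t=1$ for $t>\La^2$. Define
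\begin{gather*}
Z_0=\int_0^\infty Q_t\frac{dt}{t(1+t)},\qquad Z_1=\int_0^\infty(1-Q_t)\frac{dt}{1+t},\qquad U=\int_{1/2}^1Q_t\,dt,\\
Q=\frac{10}{\ell}\int_{\La^{-0.4}}^{\La^{-0.3}}(2Q_t-Q_{2t})\frac{dt}t,\qquad X=1-Q .
\end{gather*}
Then $0\preceq Z_i\preceq3\ell$ and $\|Q\|,\|X\|\le2$. Replacing $Q_t$ by $1-Q_{1/t}$ exchanges $Z_0$ and $Z_1$.

\begin{lemma}\label{lem:struct}
Let $\pi\in\cP$ and $G_0=Z_0+a_0-\theta^2(Z_1+a_1)^{-1}$. Then $G_0\succeq0$. Let $\sigma$ be any state, and put $g=\tr\sigma G_0$ and $\varepsilon=\La^{0.4}g+\La^{-1.2}$. Then
\begin{enumerate}
\item $\tr\sigma Q^2\lesssim g/\ell+\La^{-1.2}$;
\item $\Var_\sigma(XZ_0X/\ell)\lesssim\varepsilon$;
\item $\Var_\sigma\big(Z_0-\zeta(U-XUX)\big)\lesssim\varepsilon$ for some real $\zeta=O(1)$, which may depend on $\sigma$ and $\pi$.
\end{enumerate}
\end{lemma}

We now prove the theorem by induction on $n$. For $n=0$ it says that $\cR(\rho)\ge0$. Let $n\ge1$. For $i\in\{0,1\}$ and $w\in\{0,1\}^{n-1}$ write $\rho_i(w)=\rho(i,w)=k_{i,w}\sigma_{i,w}$, where $\sigma_{i,w}$ is a state (an arbitrary one if $k_{i,w}=0$). Let $K_i=\sum_w\rho_i(w)$ and $f_w^2=\tr\sigma_{0,w}^{1/2}\sigma_{1,w}^{1/2}\in[0,1]$. Then $\cR(\rho)=\cR(\rho_0)+\cR(\rho_1)$, and
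\begin{equation}\label{eq:chain}
\begin{aligned}
\cH(\rho)&=\cH(\rho_0)+\cH(\rho_1)+\cH(K_0,K_1),\\
\cE(\rho)&=\cE(\rho_0)+\cE(\rho_1)+2\textstyle\sum_w\sqrt{k_{0,w}k_{1,w}}\,f_w^2 .
\end{aligned}
\end{equation}
For $\La^{-2}\le t\le\La^2$ let $Q_t$ project onto the positive eigenspace of $tK_1-K_0$. It attains $e_t(K_0,K_1)$. Outside this range put $Q_t=0$ or $1$, as above. By Lemma~\ref{lem:frenkel},
\begin{equation}\label{eq:Z}
\tr K_0Z_0+\tr K_1Z_1\le\cH(K_0,K_1)+\La^{-2}|\rho| .
\end{equation}

\medskip\noindent{\bf Step 1: the induction hypothesis after a measurement.} Let $0<\tau<1$ be a small constant, to be chosen in terms of $s$. The implied constants in Steps 1 and 2 do not depend on $\tau$, and $\La$ is large in terms of $\tau$. Put
\[
M_1=\frac{U-XUX}{100},\quad M_2=\frac{Z_0-XZ_0X}{100\,\ell},\quad M_3=\frac{Q^2}{100},\quad M_4=\frac{XZ_0X}{100\,\ell}.
\]
These have norm at most $\frac12$. For symmetric $V$ we have $V-XVX=NQ+QN^t$ with $N=(1-Q/2)V$. So the second cost in Lemma~\ref{lem:meas} applies to $M_1$ and $M_2$, and clearly also to $M_3$. For $M_4$ we use the first cost. Give these matrices the weights $\nu_1=\nu_2=\nu_3=\tau/30$ and $\nu_4=\La^{-0.45}$, and define
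\[
\cB(\sigma)=\frac\La6\sum_{j=1}^4\nu_j\Inf_\sigma M_j,\qquad b_0(\sigma)=\cB(\sigma)-\sum_{j=1}^4\nu_j\cost_j(\sigma).
\]
For each $j$, apply the induction hypothesis to the two functions $\rho_0^\pm$ defined by $M_j$, add, and use Lemma~\ref{lem:meas}. Average these inequalities with the weights $\nu_j$, giving the remaining weight to the induction hypothesis for $\rho_0$ itself. For $i=0$ we get
\begin{equation}\label{eq:ind}
s\cE(\rho_i)\le\cH(\rho_i)+\La\cR(\rho_i)+(n-1)\Big(\omega+\frac{c_3}{\La\ell}\Big)|\rho_i|-\sum_wk_{i,w}\,b_i(\sigma_{i,w}).
\end{equation}
Starting from the family $1-Q_{1/t}$ defines a function $b_1$, for which \eqref{eq:ind} holds with $i=1$. The functions $b_i$ do not depend on $w$ or on a choice of $\pi$.

\medskip\noindent{\bf Step 2: the measurements control a covariance.} For $\pi\in\cP$ let
\[
P_0=\tau\big(\ell Q^2+G_0/\ell\big)-\La^{-1.1},\qquad Y_0=Z_0+a_0-P_0 .
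\]
The first claim of Lemma~\ref{lem:struct} holds for every state. Hence $P_0\preceq G_0/2$ if $\tau$ is small enough. We claim that for every state $\sigma$,
\begin{equation}\label{eq:key}
\frac1{a_0}\Cov_\sigma Y_0-\tr\sigma P_0\ \le\ b_0(\sigma)+O\Big(\frac1{\tau^2\La\ell}\Big).
\end{equation}

Write $\cB=\cB(\sigma)$, $g=\tr\sigma G_0$, $q=\ell\tr\sigma Q^2$ and $p=\tau(q+g/\ell)$. Thus $\tr\sigma P_0=p-\La^{-1.1}$. By the second claim of Lemma~\ref{lem:struct},
\[
\sum_j\nu_j\cost_j(\sigma)\le0.3\,\tau q+O\big(\La^{-0.05}g+\La^{-1.65}\big)\le p/2+\La^{-1.1}.
\]
It therefore suffices for \eqref{eq:key} to prove
\begin{equation}\label{eq:key2}
\Cov_\sigma Y_0\lesssim\tau(\cB+p)+\frac1{\tau^2\La\ell},
\end{equation}
and then to take $\tau$ so small that $\tau$ times the implied constant is at most $\frac12\min_{\cP}a_0$.

With $\zeta$ from Lemma~\ref{lem:struct}, the matrix $Y_0$ differs by a scalar from
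\[
100\zeta M_1+V-\tau G_0/\ell,\qquad\text{where}\quad V=Z_0-\zeta(U-XUX)-\tau\ell Q^2 .
\]
We bound the three terms separately.
\begin{itemize}
\item By \eqref{eq:interp} with $T=\tau^2\La\ell\ge\La$,
\[
\Cov_\sigma M_1\le\tau^2\La\Inf_\sigma M_1+\frac{2}{\tau^2\La\ell}\lesssim\tau\cB+\frac1{\tau^2\La\ell}.
\]
\item The matrix $V$ is a linear combination of $M_1,\dots,M_4$ with coefficients $O(\ell)$, and all the weights are at least $\La^{-0.45}$. Hence $\Inf_\sigma V\lesssim\ell^2\La^{-0.55}\cB$. By the third claim of Lemma~\ref{lem:struct}, $\Var_\sigma V\lesssim\La^{0.4}g+\La^{-1.2}+\ell q$. By \eqref{eq:interp} with $T=\La^{1/2}$,
\[
\Cov_\sigma V\lesssim\ell^2\La^{-0.05}\cB+\La^{-0.1}g+\ell\La^{-0.5}q+\La^{-1.7}\le\tau(\cB+p)+\La^{-1.7}.
\]
\item Since $0\preceq G_0\preceq3\ell+a_0$, we have $\Cov_\sigma(\tau G_0/\ell)\le\tau^2\ell^{-2}\tr\sigma G_0^2\lesssim\tau^2g/\ell\le\tau p$.
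\end{itemize}
This proves \eqref{eq:key2} and \eqref{eq:key}. From now on $\tau$ is fixed and is absorbed in the constants.

Exchanging the indices, and using the family $1-Q_{1/t}$, gives $G_1=Z_1+a_1-\theta^2(Z_0+a_0)^{-1}$, a matrix $P_1\preceq G_1/2$, and $Y_1=Z_1+a_1-P_1$. These satisfy \eqref{eq:key} with the index $1$.

\medskip\noindent{\bf Step 3: a single edge.} By the definition of $G_0$ and $G_1$, both matrices
\[
\begin{pmatrix}Z_0+a_0-G_0&\theta\\ \theta&Z_1+a_1\end{pmatrix},\qquad
\begin{pmatrix}Z_0+a_0&\theta\\ \theta&Z_1+a_1-G_1\end{pmatrix}
\]
are positive semidefinite. Averaging them and using $P_i\preceq G_i/2$, we get $Y_i\succeq a_i/2$ and $Y_1\succeq\theta^2Y_0^{-1}$.

Fix $w$ and drop it from the notation. Choose $\pi$ for $(k_0,k_1,f)$ by the first claim of Lemma~\ref{lem:tangent}. Let $y_i^2=\tr\sigma_i^{1/2}Y_i\sigma_i^{1/2}Y_i$. By Cauchy--Schwarz in the Hilbert--Schmidt norm,
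\[
\theta^2f^2\le\theta^2\,\big\|Y_0^{1/2}\sigma_0^{1/2}Y_0^{1/2}\big\|_2\,\big\|Y_0^{-1/2}\sigma_1^{1/2}Y_0^{-1/2}\big\|_2\le y_0y_1 .
\]
So $2\theta\sqrt{k_0k_1}f\le k_0y_0+k_1y_1$. By \eqref{eq:cov}, the bound $\tr\sigma_iY_i\ge a_i/2$, and \eqref{eq:key},
\[
y_i\le\tr\sigma_iY_i+\frac1{a_i}\Cov_{\sigma_i}Y_i\le\tr\sigma_iZ_i+a_i+b_i(\sigma_i)+O\Big(\frac1{\La\ell}\Big).
\]
By the choice of $\pi$,
\[
2s\sqrt{k_0k_1}\,f^2\le\sum_{i=0,1}k_i\Big(\omega+\tr\sigma_iZ_i+b_i(\sigma_i)+O\Big(\frac1{\La\ell}\Big)\Big).
\]
This inequality no longer involves $\pi$. Summing it over $w$ and using \eqref{eq:Z} gives
\[
2s\sum_w\sqrt{k_{0,w}k_{1,w}}\,f_w^2\le\cH(K_0,K_1)+\Big(\omega+\frac{c_3}{\La\ell}\Big)|\rho|+\sum_{i,w}k_{i,w}\,b_i(\sigma_{i,w})
\]
for a constant $c_3$ that depends only on $s$. Add \eqref{eq:ind} for $i=0,1$. The terms $b_i$ cancel, and \eqref{eq:chain} completes the induction. \qed

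\medskip
It may help to say why the proof takes this route. Conditioning on all coordinates but one reduces the problem to the pairs $(\rho(S),\rho(T))$ on the edges of the cube. That suffices for rank one. It fails for rank two, because the pair in Section~\ref{sec:main} already beats $\varphi$. The point is that a function of small rank cannot profit from such a pair in all $n$ directions at once. Whenever a direction does profit, a measurement that does not depend on $w$ lowers $\cR$, and this pays for the profit. The idea of conditioning until a bounded amount of correlation is used up goes back to the wringing arguments of Dueck \cite{Due} and Ahlswede \cite{Ahl}, and appears for quantum measurements in \cite{BH}. Here a measurement may also raise $\cH$. Lemma~\ref{lem:struct} provides measurements for which this rise is covered by the slack $P_i$.

\section{Proofs of the remaining claims}\label{sec:rest}

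We use two standard facts (see \cite{Uhl}). Relative entropy is jointly convex, and does not increase under trace-preserving completely positive maps. The quantity $\tr P^{1/2}K^{1/2}$ does not decrease under such maps.

\subsubsection*{Proof of inequality \eqref{eq:cert}}

Let $W_x$ be the characters of the cube, and let $\psi(x)=\tr\big(\sum_SW_x(S)F(S)\big)^2\ge0$. Since $AW_x=(n-2|x|)W_x$,
\[
(2d-2|x|)\psi(x)=\sum_{S,T}W_x(S+T)\tr F(S)\big(AF-(n-2d)F\big)(T).
\]
Each trace on the right is at least $\tr F(S)F(T)\ge0$. Sum over $x=y+z$ with $y,z\in C$. The left side is at most $2d|C|\psi(0)$. Every term on the right becomes nonnegative, and those with $S=T$ add up to at least $|C|^2\ip{F,F}$. \qed

\subsubsection*{Proof of Lemma~\ref{lem:convex}}

Put $x=2\sqrt{k(1-k)}$, $\xi=f^2$ and $y=x\sqrt{1-\xi}$. Then $\Gamma=x\xi$, and $h=\phi(x,\xi):=E(x)-E(y)$, where $E(x)=\ln2\cdot H\big(\frac{1-\sqrt{1-x^2}}2\big)$. Thus $\varphi(\Gamma)=\min_{\Gamma\le\xi\le1}\Phi(\Gamma,\xi)$ for $\Gamma>0$, where $\Phi(\Gamma,\xi)=\phi(\Gamma/\xi,\xi)$. We show that $\Phi$ is jointly convex. By continuity it is enough to consider $0<\Gamma<\xi<1$.

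Below, all integrals are over $t\in(0,1)$, and $\lambda=t^{-2}-1$. With $c=\sqrt{1-x^2}$,
\[
E'(x)=\frac{x\artanh c}{c}=x\int\frac{(1+\lambda)\,dt}{\lambda+x^2},\qquad
E''(x)=\frac{\artanh c-c}{c^3}=\int\frac{dt}{\lambda+x^2}.
\]
Consider the Hessian of $\Phi$ in the basis $(1,0)$, $(x,1)$. The second vector points along the ray on which $x$ is constant. Writing $d\nu=\frac{\lambda\,dt}{(\lambda+x^2)(\lambda+y^2)}$, the entries are
\[
\Phi_{11}=\frac{\phi_{xx}}{\xi^2}=\frac1\xi\int d\nu,\quad
\Phi_{12}=\partial_\xi\frac{\phi_x}{\xi}=x^3\!\int\frac{1+\lambda}{\lambda+y^2}\,d\nu,\quad
\Phi_{22}=\phi_{\xi\xi}=\frac{x^4}2\int\frac{(1+\lambda)\,dt}{(\lambda+y^2)^2}.
\]
The diagonal entries are positive. Let $a=1-y^2$, and note that $\frac{\xi x^2}{\lambda+x^2}=\frac{x^2-y^2}{\lambda+x^2}\le\frac a{1+\lambda}$. By Cauchy--Schwarz,
\begin{align*}
\frac{\Phi_{12}^2}{x^4\Phi_{11}}&\le\xi x^2\int\frac{(1+\lambda)^2}{(\lambda+y^2)^2}\,d\nu\le a\int\frac{t^2(1-t^2)}{(1-at^2)^3}\,dt=\sum_{j\ge0}\frac{j(j+1)\,a^j}{(2j+1)(2j+3)}\\
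&\le\sum_{j\ge0}\frac{(j+1)\,a^j}{2(2j+3)}=\frac12\int\frac{t^2\,dt}{(1-at^2)^2}=\frac{\Phi_{22}}{x^4}.
\end{align*}
So $\Phi$ is convex, and therefore so is $\varphi$ on $(0,1]$. Moreover $0<\varphi(\Gamma)\le E(\Gamma)$ there, so $\varphi(0+)=0=\varphi(0)$. The first claim follows.

For the second claim, the value of the maximum follows from the parametrization. Taking $f=\frac12$ and $k\to0$, we see that $s\Gamma$ has order $\sqrt k$ while $h=O(k\ln\frac1k)$. Hence $\omega(s)>0$. If $f=0$ or $k\in\{0,1\}$, then $s\Gamma-h=0$. If $f=1$ and $0<k<1$, then lowering $f$ by $\epsilon$ lowers $h$ by an amount of order $\epsilon\ln\frac1\epsilon$, and changes $\Gamma$ by $O(\epsilon)$. So no boundary point is a maximizer. \qed

\subsubsection*{Proof of Lemma~\ref{lem:constr}}

We follow \cite{Sal1}. Let the $K_i$ be $r\times r$, and let $\rho(S)=\bigotimes_jK_{S_j}$, acting on $(\R^r)^{\otimes n}$. Then $|\rho|=1$ and $\cE(\rho)=n\cE(K)$.

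Let $\mathrm{Sym}(J)$ permute the tensor factors in $J\subseteq[n]$. We use the following facts of Schur--Weyl duality, for fixed $r$. The irreducible representations that occur in $(\R^r)^{\otimes J}$ are indexed by the partitions $\nu$ of $|J|$ with at most $r$ parts. Their number and their multiplicities are $n^{O(1)}$. The one indexed by $\nu$ has dimension $\exp\big(\sum_a\nu_a\ln(|J|/\nu_a)+O(\ln n)\big)$. Finally, if $\nu$ is drawn with probability $\tr\sigma^{\otimes J}\Pi_\nu$, where $\Pi_\nu$ is the isotypic projection and $\sigma$ is a state, then $\nu/|J|$ converges in probability to the ordered spectrum of $\sigma$ as $|J|\to\infty$ \cite{KW}.

For $L\succeq0$, let $\Pi(J,L)$ be the sum of the isotypic projections of $\mathrm{Sym}(J)$ for which $\nu/n$ is within $\epsilon_n$ of the ordered spectrum of $L$. Let $\Pi=\Pi([n],K_0+K_1)$ and
\[
P(S)=\Pi\cdot\Pi(\{j:S_j=0\},K_0)\cdot\Pi(\{j:S_j=1\},K_1).
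\]
The three factors commute. Note that $\sum_S\rho(S)=(K_0+K_1)^{\otimes n}$. If $\epsilon_n\to0$ slowly enough, the facts above and the law of large numbers give $\sum_S\tr\rho(S)(1-P(S))\to0$, and
\[
\rank P(S)\le e^{(\cR(K)+o(1))n},\qquad \sum_S\rank P(S)\le e^{(\Ent K_0+\Ent K_1+o(1))n}.
\]

Let $\mathcal X$ be the space of $\mathrm{Sym}([n])$-equivariant functions $F$, with symmetric matrices as values, such that $F=PFP$. It contains $P\rho^{1/2}P$, which is at distance $o(1)$ from the unit vector $\rho^{1/2}$. Since $\|A\|=n$, the maximum $\mu$ of $\ip{F,AF}/\ip{F,F}$ on $\mathcal X$ is at least $(\cE(K)-o(1))n$. For symmetric matrices we have $\tr|V||V'|\ge\tr VV'$. So the maximum is attained at a positive function $F$, and $P(AF)P=\mu F$.

The matrix $(AF)(S)$ commutes with the stabilizer of $S$, and its range lies in that of $\Pi$. It therefore commutes with $P(S)$. It follows that $AF\succeq P(AF)P=\mu F$.

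The range of $\bar F=\sum_SF(S)$ is a nonzero invariant subspace of the range of $\Pi$. Its dimension is thus at least $e^{(\Ent(K_0+K_1)-o(1))n}$. Take $F_n=\bar F^{-1/2}F\bar F^{-1/2}$ on this subspace, and apply \eqref{eq:count}. \qed

\subsubsection*{Proof of Lemma~\ref{lem:tangent}}

By homogeneity assume $k_0+k_1=1$. We need $h_\pi(\Sigma(k,f))\ge s\Gamma(k,f)-\omega$. In the open square, $\pi=\Sigma(k,f)$ works.

At a boundary point, $\Sigma=\Sigma(k,f)$ satisfies $h(\Sigma)>s\Gamma(k,f)-\omega$, by Lemma~\ref{lem:convex}. Fix $\pi_0\in\Omega$, and let $\pi=(1-\epsilon)\Sigma+\epsilon\pi_0\in\Omega$. Then
\[
(1-\epsilon)h_\pi(\Sigma)=h(\pi)-\epsilon h_\pi(\pi_0)\ge h(\pi)-\epsilon h(\pi_0),
\]
and the right side tends to $h(\Sigma)$ as $\epsilon\to0$. So a single $\pi$ works in a neighborhood of this boundary point. Finitely many such neighborhoods cover the boundary, and the rest of the square is a compact subset of its interior. This gives $\cP$, which we enlarge to make it symmetric.

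For the second claim, let $\Sigma\succeq0$ have trace one and lie outside $\Omega$. If its off-diagonal entry is not positive, then $h(\Sigma)\ge0>h_\pi(\Sigma)$. Otherwise $\Sigma=\Sigma(k,1)$ with $0<k<1$. In that case $h(\Sigma)=h_\pi(\Sigma)$ is impossible, since lowering $f$ slightly would make $h-h_\pi$ negative, as in the proof of Lemma~\ref{lem:convex}. By compactness, $h(\Sigma)-h_\pi(\Sigma)\ge2g_0>0$ for all such $\Sigma$ and all $\pi\in\cP$. Let $\cP'$ consist of the states with $h-h_\pi\le g_0$ for some $\pi\in\cP$. \qed

\subsubsection*{Proof of Lemma~\ref{lem:meas}}

The map $K\mapsto K^+\oplus K^-$ is trace-preserving and completely positive. This gives the claims about $|\rho|$ and $\cE$.

For the other claims we compare relative entropy with its Hessian, as in \cite{GR}. Working on the range of $K\succeq0$, let $\|\Delta\|_K^2=\int_0^\infty\tr\big(\Delta(K+r)^{-1}\big)^2dr$. If $K$ has eigenvalues $p_a$, this equals $\sum_{a,b}\Delta_{ab}^2\frac{\ln p_a-\ln p_b}{p_a-p_b}$. If $K'\preceq cK$ and the two have the same range, then $\|\Delta\|_K^2\le c\|\Delta\|_{K'}^2$. By Taylor's formula,
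\begin{equation}\label{eq:taylor}
\D(K+\Delta\|K)=\tr\Delta+\int_0^1(1-t)\|\Delta\|_{K+t\Delta}^2\,dt .
\end{equation}

Let $\sigma$ be a state, $x=\tr\sigma M$, and $\sigma_\pm=\sigma^{1/2}(1\pm M)\sigma^{1/2}/(1\pm x)$. The matrix $\sigma^\pm$ has the same spectrum as $\frac{1\pm x}2\sigma_\pm$, and the latter two matrices add up to $\sigma$. So $\cR(\rho)-\cR(\rho^+)-\cR(\rho^-)=\sum_wk_w\,\iota(\sigma_w)$, where
\[
\iota(\sigma)=\sum_\pm\frac{1\pm x}2\,\D(\sigma_\pm\|\sigma).
\]
We have $\sigma_\pm\preceq3\sigma$ and $\|\sigma_\pm-\sigma\|_\sigma^2=(1\pm x)^{-2}\Inf_\sigma M$. Hence \eqref{eq:taylor} gives $\iota(\sigma)\ge\frac16\Inf_\sigma M$, which is the claim about $\cR$.

Next let $\chi(K)=\frac12\sum_\pm\D\big(K^{1/2}(1\pm M)K^{1/2}\,\|\,K\big)$. The same observation about spectra gives $\Ent K^++\Ent K^-=\Ent K+\ln2\cdot\tr K-\chi(K)$. With $K=\sum_w\rho(w)$, therefore,
\[
\cH(\rho^+)+\cH(\rho^-)-\cH(\rho)=\chi(K)-\sum_wk_w\,\chi(\sigma_w).
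\]
Let $\psi(x)=\frac12\sum_\pm(1\pm x)\ln(1\pm x)$. Then $\chi(\sigma)=\iota(\sigma)+\psi(\tr\sigma M)\ge\psi(\tr\sigma M)\ge0$.

To get the first cost, write $K=\sum_jK^{1/2}E_jK^{1/2}$, where the $E_j$ are the spectral projections of $M$. Joint convexity and homogeneity of $\D$ give $\chi(K)\le\tr K\psi(M)$. Since $\psi''\le\frac43$ on $[-\frac12,\frac12]$, we have $\tr\sigma\psi(M)-\psi(\tr\sigma M)\le\Var_\sigma M$, as required.

To get the second cost, let $L=NQ$, so that $M=L+L^t$. Apply \eqref{eq:taylor} with $\Delta=\pm K^{1/2}MK^{1/2}$, for which $K+t\Delta\succeq K/2$. In an eigenbasis of $K$,
\[
\chi(K)\le\sum_{a,b}M_{ab}^2\,\mathfrak m(p_a,p_b)\le4\sum_{a,b}L_{ab}^2\,\mathfrak m(p_a,p_b).
\]
Now $\mathfrak m(x,y)\le y\big(1+\max(0,\ln\frac xy)\big)\le(1+2\ell)y+\La^{-2}x$. Hence
\[
\chi(K)\le4(1+2\ell)\tr KL^tL+4\La^{-2}\tr KLL^t\le3\ell\tr KQ^2+4\La^{-2}\tr K .
\]
The right side is linear in $K$, and this completes the proof. \qed

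\subsubsection*{Proof of Lemma~\ref{lem:frenkel}}

Frenkel's formula \cite{Fre}, in the form used in \cite{HT}, states that for $P,K\succeq0$ with the range of $P$ contained in that of $K$,
\[
\D(P\|K)=\tr(P-K)+\int_1^\infty\Big(\frac{\tr(P-yK)_+}{y}+\frac{\tr(K-yP)_+}{y^2}\Big)dy .
\]
Take $P=K_0$ and $K=K_0+K_1$. The first term of the integrand vanishes. Substitute $y=1+1/t$, and use $e_t=t\tr K_1-\tr(tK_1-K_0)_+$. This gives $-\D(K_0\|K)=\int_0^\infty\frac{e_t\,dt}{t(1+t)^2}$. Since $e_t(K_1,K_0)=t\,e_{1/t}(K_0,K_1)$, we also get $-\D(K_1\|K)=\int_0^\infty\frac{e_t\,dt}{(1+t)^2}$. The sum of the two is $\cH(K_0,K_1)$. \qed

\subsubsection*{Proof of Lemma~\ref{lem:struct}}

Consider the Euclidean space of $m\times m$ matrices with the Hilbert--Schmidt inner product. All our matrices act on it by left multiplication, and the $Q_t$ remain orthogonal projections. Let $u=\sigma^{1/2}$. This is a unit vector, and $\Var_\sigma M$ is the squared distance from $Mu$ to the line $\R u$.

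Let $v=\theta(Z_1+a_1)^{-1}u$, and let $\Sigma$ be the Gram matrix of $u,v$. Viewing $uu^t$ and $vv^t$ as rank one operators on this space, put
\[
j_t=\|Q_tu\|^2+t\|(1-Q_t)v\|^2-e_t(uu^t,vv^t)\ge0,\qquad J=\int_0^\infty j_t\frac{dt}{t(1+t)}.
\]
By Lemma~\ref{lem:frenkel}, $\ip{u,Z_0u}+\ip{v,Z_1v}=h(\Sigma)+J$. Therefore
\begin{equation}\label{eq:gap}
g=\ip{u,(Z_0+a_0)u}+\ip{v,(Z_1+a_1)v}-2\theta\ip{u,v}=J+\big(h(\Sigma)-h_\pi(\Sigma)\big).
\end{equation}
Both terms on the right are nonnegative. As $\sigma$ was arbitrary, $G_0\succeq0$.

\medskip\noindent\emph{The case $g>g_0$.} The second and third claims hold, with $\zeta=0$, because $\|Z_0\|\le3\ell$. For the first claim, convexity of the squared norm gives
\[
\|Qu\|^2\lesssim\frac1\ell\int_0^1\|Q_tu\|^2\frac{dt}t\lesssim\frac{\ip{u,Z_0u}}\ell\le\frac{g+\theta^2/a_1}{\ell}\lesssim\frac g\ell .
\]

\medskip\noindent\emph{The case $g\le g_0$.} By \eqref{eq:gap} and Lemma~\ref{lem:tangent}, $\Sigma/\tr\Sigma\in\cP'$. Since $\|u\|=1$, the matrix $\Sigma$ lies in a fixed compact set of positive definite matrices with positive off-diagonal entry. Also $\int_0^1j_t\,dt/t\le2J\le2g$.

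Let $\mathcal V$ be the plane spanned by $u$ and $v$. For $0\le t\le1$ write $uu^t-t\,vv^t=\lambda_+e_+e_+^t-\lambda_-e_-e_-^t$, where $e_+,e_-$ is an orthonormal basis of $\mathcal V$. Testing on vectors of $\mathcal V$ orthogonal to $v$ and to $u$ shows that $\lambda_+\gtrsim1$ and $\lambda_-\gtrsim t$. We have $e_t(uu^t,vv^t)=t\|v\|^2-\lambda_-$, and so
\[
j_t=\lambda_+\|Q_te_+\|^2+\lambda_-\|(1-Q_t)e_-\|^2 .
\]
Let $Q_t^\circ=e_-e_-^t$. For $y\in\mathcal V$,
\[
(Q_t-Q_t^\circ)y=\ip{y,e_+}\,Q_te_+-\ip{y,e_-}\,(1-Q_t)e_- .
\]
Moreover $\ip{u,e_-}^2=t\ip{v,e_-}^2-\lambda_-\lesssim t$. It follows that for $0<t\le1$,
\begin{equation}\label{eq:near}
\|(Q_t-Q_t^\circ)u\|^2\lesssim j_t,\qquad\|(Q_t-Q_t^\circ)y\|^2\lesssim\frac{j_t}t\,\|y\|^2\quad(y\in\mathcal V).
\end{equation}

On $\mathcal V$ we have
\begin{equation}\label{eq:ideal}
Q_t^\circ=\frac{\lambda_+-uu^t+t\,vv^t}{\lambda_++\lambda_-}.
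\end{equation}
The gap $\lambda_++\lambda_-$ is bounded below, so $Q_t^\circ$ has bounded second derivative on $[0,1]$. Hence $2Q_t^\circ-Q_{2t}^\circ=Q_0^\circ+O(t^2)$, where $Q_0^\circ y=y-\ip{u,y}u$. The matrix $Q$ is the average of $2Q_t-Q_{2t}$ with respect to the probability measure $\frac{10}\ell\frac{dt}t$ on $[\La^{-0.4},\La^{-0.3}]$. Averaging \eqref{eq:near} gives
\begin{equation}\label{eq:proj}
\|Qu\|^2\lesssim g/\ell+\La^{-1.2},\qquad\|Xy-\ip{u,y}u\|^2\lesssim\varepsilon\,\|y\|^2\quad(y\in\mathcal V).
\end{equation}
The first of these is the first claim.

By the definition of $v$, and since $\|G_0u\|^2\le\|G_0\|\,g\lesssim\ell g$,
\begin{equation}\label{eq:Zu}
Z_0u=\theta v-a_0u+G_0u=\theta v-a_0u+O(\sqrt{\ell g}).
\end{equation}
Thus $XZ_0Xu=X(\theta v-a_0u)+O(\sqrt{\ell g}+\ell\|Qu\|)$. By \eqref{eq:proj}, this vector is within $O(\ell\sqrt\varepsilon)$ of $\R u$. This is the second claim.

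Finally, \eqref{eq:near} and \eqref{eq:ideal} give
\[
Uu=\eta_0u+\eta_1v+O(\sqrt g),\qquad\text{where}\quad \eta_0,\eta_1=O(1),\quad \eta_1=\int_{1/2}^1\frac{t\ip{u,v}}{\lambda_++\lambda_-}\,dt\gtrsim1 .
\]
Take $\zeta=\theta/\eta_1$. By \eqref{eq:Zu}, the vector $(Z_0-\zeta U)u$ is within $O(\sqrt{\ell g})$ of $\R u$. By \eqref{eq:proj}, the vector $XUXu=X(\eta_0u+\eta_1v)+O(\sqrt g+\|Qu\|)$ is within $O(\sqrt\varepsilon)$ of $\R u$. Together these give the third claim. \qed

\end{document}
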